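# Sharp near optimality conditions for diffusions with controlled jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\varepsilon$-optimal controls of a jump diffusion whose control set need not be convex and whose Lévy measure may be infinite. Let $\beta\in[1,2]$ be the order of the controlled noise: $\beta=2$ if the control enters the Brownian coefficient, and otherwise $\beta$ is an exponent for which the controlled part of the jumps is $\beta$-summable. The data grow at most linearly, uniformly in the control, and have bounded state derivatives up to a Hölder order $\kappa\in(\beta,2\beta]$. We prove that, up to a polynomial weight in the state, the pointwise defect $G$ in the maximum condition satisfies $\mathbb E\int\min(G,G^{p})\,dt\le C\varepsilon$ with $p=\kappa/(\kappa-\beta)$. This exponent cannot be lowered. Consequently the weighted defect exceeds a given level only on a set of measure $O(\varepsilon)$, and the integral maximum condition holds with error $O(\varepsilon^{1-\beta/\kappa})$. For controlled jumps the Hamiltonian contains the nonlocal term of Ma, Meng and Tang.

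*Keywords:* Diffusion with jumps; Near-optimal control; Maximum principle; Adjoint process; Error bound

## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N$ on $(0,T]\times E$, where $E=\mathbb R^{d'}\setminus\{0\}$. The compensator of $N$ is $\nu(de)dt$, with $\nu$ $\sigma$-finite, and $\tilde N$ is the compensated measure. We use the usual augmentation $(\mathcal F_t)$ of the filtration generated by $B$ and $N$. The state starts at $x_0\in\mathbb R^n$ and solves

$$dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dB_t+\int_E r(t,x_{t-},u_t,e)\,\tilde N(dt,de).\tag{1.1}$$

The cost to be minimized is

$$J(u)=\mathbb E\Big[\int_0^T f(t,x_t,u_t)\,dt+g(x_T)\Big].\tag{1.2}$$

Since a minimizer may fail to exist, one asks how much of the maximum principle survives when $J(u)\le\inf J+\varepsilon$. The usual tool is Ekeland's variational principle [1], applied to diffusions with uncontrolled noise in [2,3]. For a controlled Brownian coefficient, Zhou [4] obtained Peng's maximum condition [5] in integral form with error $C\varepsilon^\delta$ for every $\delta<1/3$. Meng and Shen [6] reached $\delta=1/3$. Chighoub and Mezerdi [7, Theorem 3.1] stated the bound with $\delta<1/3$ for (1.1), with a constant depending on $\nu(E)$. Related estimates of cost differences, for systems without jumps, underlie the method of successive approximations [8–10].

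The jump term in [7] is quadratic, as in the maximum principle of Tang and Li [11]. Song, Tang and Wu [12] developed a different variation for progressive controls. Recently Ma, Meng and Tang [13] showed that the quadratic condition can fail even for an optimal predictable control. They replaced it by a nonlocal term built from Peng's conditional cost field [14], and proved the resulting maximum principle for optimal controls, finite $\nu$ and very smooth data. We use their term, which vanishes when $r$ does not depend on the control.

This paper strengthens the necessary condition of [7] in two respects. Our assumptions (H1) and (H2) involve the order $\beta\in[1,2]$ of the controlled noise and the smoothness $\kappa\in(\beta,2\beta]$ of the data.

First, we bound a higher power of the pointwise defect $G_t$ in the maximum condition. Apart from a polynomial weight in the state, Theorem 3.1 says that

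$$\mathbb E\int_0^T\min\big(G_t,\,G_t^{\kappa/(\kappa-\beta)}\big)\,dt\le C\varepsilon .$$

An integral bound of order $\varepsilon^\delta$ allows the maximum condition to fail by a fixed amount on a set of measure $\varepsilon^\delta$. The new inequality reduces that measure to $O(\varepsilon)$, and it implies the integral bound with $\delta=1-\beta/\kappa$.

Second, we determine how the best exponent depends on the activity of the controlled jumps. Under the hypotheses of [7], with $\nu(E)<\infty$ and $\sigma$ uncontrolled, we obtain $\delta=1/2$. If $\sigma$ is also controlled, $\delta=1/2$ holds when the data have Lipschitz third derivatives. Some extra smoothness is unavoidable in that case: Example 4.2 shows that bounded continuous second derivatives, as assumed in [7], give no positive exponent.

The proof does not use Ekeland's principle. On each interval of a fine grid we switch to a competing control with a predictable probability $\theta_t$. This is a randomized form of chattering [15]. We compare the switched system with the one whose coefficients are averaged, using Lindeberg's replacement method [16]. The main point is that the error is controlled by a weighted integral of $\theta_t^{\kappa/\beta}$, so that $\theta_t$ can be adapted to the local size of the defect.

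Section 2 contains the assumptions and defines the $\mathcal H$-function. The necessary conditions are proved in Section 3, and the examples of Section 4 show that they are sharp. Standard estimates are collected in the Appendix.

## 2. Assumptions and problem formulation

*Notation.* Let $s=j+s_0$ with $j\ge0$ an integer and $0<s_0\le1$. Then $\|F\|_s$ is the sum of the supremum norms of the derivatives of $F$ of orders $0,\dots,j$ and the $s_0$-Hölder seminorm of the $j$-th derivative. The supremum norm is $\|F\|_0$. Put

$$[F]_\kappa=|F(0)|+\|F_x\|_{\kappa-1},\qquad \mathcal RF(y,z)=F(y+z)-F(y)-F_x(y)z .$$

Thus $[F]_2<\infty$ means that $F_x$ is bounded and Lipschitz. We write $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau]$, and $Y^*$ for the supremum in time of $|Y|$.

**Definition 2.1.** Let $U$ be a nonempty Borel subset of a Euclidean space. The set $\mathcal U$ of admissible controls consists of all predictable $U$-valued processes. A control $u$ is $\varepsilon$-optimal if $J(u)\le\inf_{\mathcal U}J+\varepsilon$.

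The data are Borel functions. Fix $1\le\beta\le2$, $\beta<\kappa\le2\beta$, a constant $M$, and Borel functions $0\le\rho\le\ell\le M$ on $E$ with $\int_E(\ell^2+\rho^\beta)\,d\nu\le M$. We assume the following for all $t$, $e$ and $u,v\in U$.

**(H1)** $[F(t,\cdot,u)]_\kappa\le M$ for $F=b,\sigma,f$. Moreover $[g]_\kappa\le M$ and $[r(t,\cdot,u,e)]_\kappa\le\ell(e)$.

**(H2)** $[r(t,\cdot,v,e)-r(t,\cdot,u,e)]_\kappa\le\rho(e)$. If $\beta<2$, then $\sigma$ does not depend on the control.

For $\beta=2$, (H2) follows from (H1) after enlarging $\ell$ and $M$. Data that are smoother than order $2\beta$ are covered by taking $\kappa=2\beta$. Under (H1), equation (1.1) has a unique solution, and all moments of $x^*$ are bounded uniformly in $u$.

The Hamiltonian is

$$H(t,x,u,\psi,\phi,\gamma)=-f-\psi\cdot b-\operatorname{tr}(\phi^T\sigma)-\int_E\gamma(e)\cdot r(t,x,u,e)\,\nu(de).$$

Given an admissible pair $(x,u)$, the first-order adjoint equation is

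$$d\psi_t=H_x\,dt+\phi_t\,dB_t+\int_E\gamma_t(e)\tilde N(dt,de),\qquad \psi_T=g_x(x_T).\tag{2.1}$$

If $\beta=2$, then $\kappa>2$ and we also use the second-order equation

$$\begin{aligned}d\Psi_t={}&-\Big(b_x^T\Psi+\Psi b_x+\sum_i\big(\sigma_x^{iT}\Psi\sigma_x^i+\sigma_x^{iT}\Phi^i+\Phi^i\sigma_x^i\big)\\&\qquad+\int_E\big(r_x^T(\Psi+\Gamma)r_x+r_x^T\Gamma+\Gamma r_x\big)d\nu-H_{xx}\Big)dt\\&+\Phi_t\,dB_t+\int_E\Gamma_t(e)\tilde N(dt,de),\qquad\Psi_T=g_{xx}(x_T).\end{aligned}\tag{2.2}$$

The coefficients are evaluated along $(x,u)$. These linear equations have unique square-integrable solutions [11]. If $\beta<2$, all terms containing $\Psi$ are omitted below.

We next define the nonlocal term. For a stopping time $\tau\le T$, let $x^{\tau,y}$ solve (1.1) from $y$ at time $\tau$, with the same process $u$. Set

$$V_\tau(y)=\mathbb E_\tau\Big[\int_\tau^Tf(t,x_t^{\tau,y},u_t)\,dt+g(x_T^{\tau,y})\Big],\qquad R_\tau(z)=\mathcal RV_\tau(x_\tau,z).$$

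By Lemmas 3.2(i) and A.2 below, $R_\tau(0)=0$, $R_\tau$ is Lipschitz with a deterministic constant, and

$$|R_\tau(z)-R_\tau(z')|\le C(|z|+|z'|)^{\beta-1}|z-z'|.\tag{2.3}$$

Enumerate the atoms of $N$ as $(\tau_i,e_i)$, with $\tau_i$ stopping times. Let $\mathcal P$ be the predictable $\sigma$-field. On $\mathcal P\otimes\mathcal B(E)$ the measure $\mathbb P(d\omega)N(\omega;dt,de)$ equals $\mathbb P\otimes dt\otimes\nu$. Let $K_t(e,z)$ be the conditional expectation under this measure, given $\mathcal P\otimes\mathcal B(E)$, of the function equal to $R_{\tau_i}(z)$ at the $i$-th atom (see [17, Section III.3c]).

We choose a version continuous in $z$, which again satisfies (2.3). Approximation by simple functions gives

$$\mathbb E\sum_{\tau_i\le T}\theta_{\tau_i}R_{\tau_i}\big(z_{\tau_i}(e_i)\big)=\mathbb E\int_0^T\!\!\int_E\theta_tK_t\big(e,z_t(e)\big)\,\nu(de)\,dt\tag{2.4}$$

for bounded predictable $\theta$ and predictable $z\in L^\beta(\mathbb P\otimes dt\otimes\nu)$. Thus $K$ is the Taylor remainder of the cost field just after a jump, as in [13]. This way of defining it does not require an invertible flow.

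For $v\in U$, write $\Delta\sigma_t(v)=\sigma(t,x_{t-},v)-\sigma(t,x_{t-},u_t)$, and define $\Delta r_t(v,e)$ in the same way. The $\mathcal H$-function is

$$\begin{aligned}\mathcal H^u(t,v)={}&H(t,x_{t-},v,\psi_{t-},\phi_t,\gamma_t)-\tfrac12\operatorname{tr}\big(\Delta\sigma_t(v)^T\Psi_{t-}\Delta\sigma_t(v)\big)\\&-\int_EK_t\big(e,\Delta r_t(v,e)\big)\,\nu(de).\end{aligned}$$

When $r$ is uncontrolled, it differs from the $\mathcal H$-function of [4,7] by a term independent of $v$. Finally, define the defect and the weight by

$$G_t=\operatorname*{ess\,sup}_{v\in\mathcal U}\big(\mathcal H^u(t,v_t)-\mathcal H^u(t,u_t)\big)\ge0,\qquad w_t=1+\sup_{s<t}|x_s| ,$$

with $w_0=1+|x_0|$. The essential supremum is taken with respect to $\mathbb P\otimes dt$. Controls can be pasted on predictable sets, so it is the increasing limit along a sequence of controls.

## 3. Necessary conditions of near optimality

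Our main result is the following.

**Theorem 3.1.** *Assume (H1) and (H2), and put $p_*=\kappa/(\kappa-\beta)$. There are constants $C$ and $q$, depending only on $n,d,T,M,x_0,\beta,\kappa$, such that the following holds for every $\varepsilon\ge0$ and every $\varepsilon$-optimal control $u$.*

*For all $v\in\mathcal U$ and all predictable $\theta$ with values in $[0,1]$,*

$$\mathbb E\int_0^T\theta_t\big(\mathcal H^u(t,v_t)-\mathcal H^u(t,u_t)\big)dt\le\varepsilon+C\,\mathbb E\int_0^T\theta_t^{\kappa/\beta}w_t^q\,dt.\tag{3.1}$$

*Moreover,*

$$\mathbb E\int_0^Tw_t^q\,\min\Big\{\frac{G_t}{w_t^q},\Big(\frac{G_t}{w_t^q}\Big)^{p_*}\Big\}\,dt\le C\varepsilon.\tag{3.2}$$

The proof rests on five lemmas. From now on $C$ and $q$ may increase from line to line. They depend on the data and on the orders of the moments being estimated, but not on $u,v,\theta$ or the mesh $h$. Put

$$\alpha=\kappa-\beta\in(0,\beta],\qquad\bar\kappa=\kappa\wedge2,\qquad\Theta=\mathbb E\int_0^T\theta_t^{\kappa/\beta}w_t^q\,dt .$$

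We shall often use $\kappa/\beta\le\bar\kappa\le2\le\kappa/\alpha$.

By adjoining $\int_0^tf\,ds$ to the state, we may assume that $f=0$. This preserves the assumptions and the $\mathcal H$-function, and changes $w$ by at most a constant factor.

For a predictable triple $c=(c^0,c^1,c^2(\cdot))$, write

$$c\,dZ=c^0dt+c^1dB+\int_Ec^2(e)\tilde N(dt,de).$$

We say that $c$ has *size* $S$ if $|c^0|+|c^1|\le S$ and $|c^2(e)|\le S\ell(e)$. We say that it has *order $\beta$ and size $S$* if in addition $|c^2(e)|\le S\rho(e)$, and $c^1=0$ in the case $\beta<2$. Fix $u,v$ and set

$$\mathbf a(t,y)=(b,\sigma,r)(t,y,u_t),\qquad\Delta(t,y)=(b,\sigma,r)(t,y,v_t)-\mathbf a(t,y).$$

By (H2), $\Delta$ and its derivatives and increments in $y$ have order $\beta$.

For a predictable process $\lambda$ with values in $[0,1]$, let $X^\lambda$ solve

$$dX_t=(\mathbf a+\lambda_t\Delta)(t,X_{t-})\,dZ .$$

Let $h=T2^{-i}$, $t_k=kh$, $I_k=(t_k,t_{k+1}]$ and $\mathbb E_k=\mathbb E_{t_k}$. The Euler scheme $\hat X^\lambda$ is obtained by replacing $X_{t-}$ with $\hat X_{t_k}$ on $I_k$. Unless stated otherwise, both processes start from $x_0$ at time $0$, so that $X^0=x$.

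Suppose that both start from $y$ at a grid point $t_k$, and let $p\ge2$. By Lemma A.1, their conditional $p$-th moments are at most $C(1+|y|)^p$, and those of increments over a time at most $h$ are at most $Ch(1+|y|)^p$. A second application of that lemma gives

$$\mathbb E_k\big[(\hat X^\lambda-X^\lambda)^{*p}\big]\le Ch(1+|y|)^p,\quad\text{uniformly in }\lambda.\tag{3.3}$$

Let $W^\lambda_\tau(y)=\mathbb E_\tau g(X_T^\lambda)$ for the solution started from $y$ at time $\tau$. Define $\hat W_k^\lambda(y)$ in the same way for the scheme started at $t_k$. In particular $W^0_\tau=V_\tau$.

**Lemma 3.2.** *Let $W^\lambda$ stand for $W_\tau^\lambda$, or for $\hat W^\lambda_k$ with $\tau=t_k$.*

*(i) $W^\lambda$ has a version with $\|W^\lambda_y\|_{\kappa-1}\le C$. Its defining formula remains valid for $\mathcal F_\tau$-measurable square-integrable initial points.*

*(ii) $\partial_yV_\tau(x_\tau)=\psi_\tau$. If $\beta=2$, then also $\partial_y^2V_\tau(x_\tau)=\Psi_\tau$.*

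*(iii) Let $m_0=(1+\bar\kappa)/2$ and $\Lambda_\tau=\big(\mathbb E_\tau[(\int_0^T\theta_t^{\bar\kappa}dt)^{m_0/\bar\kappa}]\big)^{1/m_0}$. Then*

$$|\mathcal RW^\theta(y,z)-\mathcal RW^0(y,z)|\le C(1+|y|+|z|)^q\,|z|^\beta\,\Lambda_\tau^{\alpha\wedge1}.$$

**Proof.** Write $\langle Y\rangle_p=(\mathbb E_\tau Y^{*p})^{1/p}$, and $\kappa=j+\kappa_0$ with $j$ an integer and $0<\kappa_0\le1$. Lemma A.1 applies to the equation and to the scheme alike.

(i) Let $X(\pi)$, with $\pi=(y,s)$ and $0\le s\le1$, be the process $X^{s\lambda}$ started from $y$. A formal derivative $\partial X$ of order $i\le j$ in $\pi$ solves

$$d\,\partial X=\big((\mathbf a+s\lambda\Delta)_y(X)\,\partial X+F\big)dZ.\tag{3.4}$$

Here $F$ is a finite sum of products of derivatives of $X$ of order less than $i$. Each product is multiplied by one of the following:

- a derivative of $\mathbf a+s\lambda\Delta$ of order between $2$ and $i$;
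- $\lambda$ times a derivative of $\Delta$ of order between $0$ and $i-1$, which occurs only if $\partial$ involves $s$.

The only unbounded coefficient is $\Delta(X)$, and it grows linearly. Induction on $i$, with Lemma A.1 and Hölder's inequality, gives for all $p$ and $|\pi-\pi'|\le1$

$$\langle\partial X(\pi)\rangle_p\le C(1+|y|)^q,\qquad\langle\partial X(\pi)-\partial X(\pi')\rangle_p\le C(1+|y|)^q|\pi-\pi'|^{\kappa_0}.$$

For $i<j$ the exponent $\kappa_0$ can be replaced by $1$. If $s$ is neither differentiated nor varied, one can take $q=0$.

The first-order Taylor remainder of a derivative of order $i-1$ solves an equation of the same type, with forcing $O(|\pi-\pi'|^{1+\kappa_0})$. Hence the formal derivatives are true derivatives in each conditional $L^p$ norm. By the chain rule, the same estimates hold for $W^{s\lambda}(y)$. Almost surely they hold for all rational parameters at once, and extension by continuity gives the required version. Random initial points are handled by approximation with simple random variables.

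(ii) Let $X'$ and $X''$ be the first and, if $\beta=2$, second derivatives of $X^0$ in a direction $z$, at the initial point $x_\tau$. By Itô's formula, (2.1) and (2.2), the processes $\psi\cdot X'$ and $\psi\cdot X''+X'^T\Psi X'$ are local martingales. Their suprema are integrable. Their values at $\tau$ are $\psi_\tau\cdot z$ and $z^T\Psi_\tau z$. Their values at $T$ are the first and second derivatives of $g(X^0_T)$. Taking conditional expectations proves (ii).

(iii) Put $Q=W_y^\theta-W_y^0$ and take $\lambda=\theta$ above.

Suppose first that $\kappa>2$. In equation (3.4) for $\partial_y^i\partial_sX$, with $i\le j-1$, every forcing term contains either the factor $\theta$ or a factor $\partial_y^{i'}\partial_sX$ with $i'<i$. The remaining factors have moments of all orders bounded by $C(1+|y|)^q$. Apply (A.1) with $p=2$, (A.2) and Hölder's inequality. By induction,

$$\langle\partial_y^i\partial_sX\rangle_m\le C(1+|y|)^q\Lambda_\tau\qquad\text{for every }1\le m<m_0 .$$

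Subtracting the equations at $y$ and $y'$, with $|y-y'|\le1$, gives in the same way this bound for the increments divided by $|y-y'|^{\kappa_0}$. Now differentiate $\partial_sW^{s\theta}=\mathbb E_\tau[g_x(X_T)\partial_sX_T]$ in $y$ and integrate in $s$. On the unit ball around $y$ we obtain

$$\|Q\|_{\kappa-2}\le C(1+|y|)^q\Lambda_\tau.$$

Suppose next that $\kappa\le2$. Using (A.1) with $p=\kappa$ for the integrand $\theta\Delta(X^0)$, we get $\langle X^\theta-X^0\rangle_m\le C(1+|y|)\Lambda_\tau$ for $m<m_0$. The equation for $\partial_yX^\theta-\partial_yX^0$ has two forcing terms. One has size $C|X^\theta-X^0|^{\kappa-1}|\partial_yX^\theta|$. The other has order $\beta$ and size $C\theta|\partial_yX^\theta|$. Since $\Lambda_\tau\le C$, it follows that

$$|Q(y)|\le C(1+|y|)\Lambda_\tau^{\kappa-1}.$$

In both cases $\|Q\|_{\kappa-1}\le C$ by (i). If $\kappa>2$ and $\alpha\ge1$, then $\beta-1\le\kappa-2$. In the other cases we interpolate by (A.4). The result is $\|Q\|_{\beta-1}\le C(1+|y|)^q\Lambda_\tau^{\alpha\wedge1}$ on the unit ball around $y$. The difference in (iii) equals $\int_0^1(Q(y+sz)-Q(y))z\,ds$, so the assertion follows. □

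The next lemma expands the cost of the averaged system. Let $\Delta H_t$ be the increment of $H(t,x_t,\cdot,\psi_t,\phi_t,\gamma_t)$ from $u_t$ to $v_t$.

**Lemma 3.3.** $\big|\mathbb Eg(X^\theta_T)-J(u)+\mathbb E\int_0^T\theta_t\Delta H_t\,dt\big|\le C\Theta$.

**Proof.** Put $\zeta=X^\theta-x$, and let $dY=(\mathbf a_y(x_-)Y_-+\theta\Delta(x_-))dZ$ with $Y_0=0$. Lemma A.1 gives $\mathbb E\zeta^{*p}\le C\,\mathbb E\int\theta^pw^pdt$ for $p\ge\beta$.

The linear equation for $\zeta-Y$ has a forcing term of size $C|\zeta|^{\bar\kappa}$ and another of order $\beta$ and size $C\theta|\zeta|$. Therefore

$$\mathbb E(\zeta-Y)^*\le C\,\mathbb E\zeta^{*\bar\kappa}+C\,\mathbb E\Big[\zeta^*\Big(\int_0^T\theta^{\bar\kappa}dt\Big)^{1/\bar\kappa}\Big]\le C\Theta .$$

In the last step we used Young's inequality with exponents $\bar\kappa/(\bar\kappa-1)\ge2$ and $\bar\kappa$. Also $|\mathcal Rg(x_T,\zeta_T)|\le C|\zeta_T|^{\bar\kappa}$. Finally, Itô's formula for $\psi\cdot Y$ gives $\mathbb E[g_x(x_T)Y_T]=-\mathbb E\int\theta\,\Delta H\,dt$. □

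Both sides of (3.1) are continuous under convergence of $\theta$ in $\mathbb P\otimes dt$-measure. We therefore assume from now on that, on all sufficiently fine dyadic grids, $\theta$ equals an $\mathcal F_{t_k}$-measurable variable $\theta_k$ on $I_k$. We also assume that its values are multiples of $1/n_0$ for a fixed integer $n_0$.

On an auxiliary finite probability space with expectation $\mathsf E$, take independent variables $\eta_k$, uniform on $\{1/n_0,\dots,1\}$. Define

$$\xi_t=\xi_k=1_{\{\eta_k\le\theta_k\}}\qquad(t\in I_k).$$

Then $\mathsf E\xi_t=\theta_t$. For each outcome of $(\eta_k)$, the process $X^\xi$ is the state of an admissible control, namely the one equal to $v$ where $\xi=1$ and to $u$ elsewhere.

**Lemma 3.4.** *Let $\zeta=X^\xi-x$. For every $t$,*

$$\mathbb E\big(\mathsf E|\zeta_t|^p\big)^m\le C\,\mathbb E\int_0^T\theta^mw^{pm}\,ds\qquad(p\ge\beta,\ m\ge1),\tag{3.5}$$

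$$\mathbb E|\mathsf E\zeta_t|^m\le C\,\mathbb E\int_0^T\theta^mw^{\beta m}\,ds\qquad(m\ge2).\tag{3.6}$$

**Proof.** The integrand of $\zeta$ is the sum of a term of size $C|\zeta_-|$ and the term $\xi\Delta(t,x_{t-})$, which has order $\beta$ and size $C\xi w$. In particular, its jump component is $y+y'$ with $|y|\le C\ell|\zeta_-|$ and $|y'|\le C\xi\rho w$.

Let $L(z)=(\delta^2+|z|^2)^{p/2}$ with $0<\delta\le1$. The bounds below are uniform in $\delta$, and $L$ without an argument means $L(z)$. We have $|L'|\le CL^{1-1/p}$ and $|L''|\le CL^{1-2/p}$. If $|y|\le C\ell|z|$, then

$$|L(z+y)-L(z)|\le C\ell L,\qquad|L'(z+y)-L'(z)|\le C\ell L^{1-1/p},\qquad|\mathcal RL(z,y)|\le C\ell^2L .$$

Indeed, Taylor's formula applies when $|y|\le|z|/2$, and otherwise $\ell$ is bounded below.

Next, $|\mathcal RL(z+y,y')|$ is at most $C|y'|^p$ if $p\le2$, and at most $C(L^{1-2/p}|y'|^2+|y'|^p)$ if $p\ge2$. In either case it is at most $C\rho^\beta(L+\xi w^p)$. Combine these bounds with the identity

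$$\mathcal RL(z,y+y')=\mathcal RL(z,y)+\mathcal RL(z+y,y')+\big(L'(z+y)-L'(z)\big)y'.$$

Itô's formula then gives $dL(\zeta)=c\,dZ$, where

$$\begin{aligned}|c^0|&\le C(L+\xi w^p),\qquad|c^1|\le C\big(L+1_{\{\beta=2\}}\xi wL^{1-1/p}\big),\\|c^2|&\le C\big(\ell L+\xi\rho wL^{1-1/p}+\xi\rho^pw^p\big).\end{aligned}$$

Put $\mu=\mathsf EL(\zeta)>0$ and $S=(\theta w^p/\mu_-)^{1/p}$. Hölder's inequality gives $w\,\mathsf E[\xi L^{1-1/p}]\le\mu_-S$. Hence $d\mu=\mu_-\bar c\,dZ$ with

$$|\bar c^0|\le C(1+S^p),\qquad|\bar c^1|\le C(1+1_{\{\beta=2\}}S),\qquad|\bar c^2|\le C\big(\ell+\rho S+(\rho S)^p\big).$$

We have $\bar c^2>-1$. The quantity $(1+\bar c^2)^m-1-m\bar c^2$ is at most $C(\ell^2+(\rho S)^\beta)$ if $\rho S\le1$, and at most $C(\rho S)^{pm}$ otherwise. So the drift of $\mu^m$ is at most

$$C\mu_-^m(1+S^{pm})=C(\mu_-^m+\theta^mw^{pm}).$$

Localization, Gronwall's lemma and $\delta\downarrow0$ prove (3.5).

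The process $\mathsf E\zeta$ solves a linear equation with coefficient $\mathbf a_y(t,x_{t-})$ and forcing

$$\mathsf E\big[\mathcal R\mathbf a(x_-,\zeta_-)+\xi\Delta(x_-+\zeta_-)\big].$$

Since $\xi|\zeta|\le\xi+|\zeta|^\beta$, this forcing has size $C(\mathsf E|\zeta_-|^\beta+\theta w)$. Now (3.6) follows from Lemma A.1 and (3.5). □

For $\mathcal F_{t_k}$-measurable $y$, set

$$A_k(y)=\int_{I_k}\mathbf a(t,y)\,dZ,\qquad D_k(y)=\int_{I_k}\Delta(t,y)\,dZ .$$

**Lemma 3.5.** *Let $F_k(y)=\mathcal R\hat W^\theta_{k+1}\big(y+A_k(y),D_k(y)\big)$. Let $y$ and $z$ be $\mathcal F_{t_k}$-measurable with moments of all orders. There is an $\mathcal F_{t_k}$-measurable vector $\Pi_k(y)$, not depending on $z$, such that $|\Pi_k(y)|\le Ch(1+|y|)^2$ and*

$$\big|\mathbb E_k[F_k(y+z)-F_k(y)]-\Pi_k(y)\cdot z\big|\le Ch(1+|y|+|z|)^3|z|^\alpha .$$

**Proof.** We may assume that $z\ne0$. Write $W=\hat W^\theta_{k+1}$, $\bar w=1+|y|+|z|$, $Y=y+A_k(y)$ and $D=D_k(y)$. Let $\delta Y$ and $\delta D$ be the increments of $Y$ and $D$ when $y$ is replaced by $y+z$. If $\alpha>1$, then $\kappa>2$, and we put $A'=\int_{I_k}\mathbf a_y(t,y)dZ$ and $D'=\int_{I_k}\Delta_y(t,y)dZ$. Define

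$$\mathsf a=\frac{|\delta Y-z|}{|z|}+|A'|+\frac{|\delta Y-z-A'z|}{|z|^2},\qquad\mathsf d=\frac{|D|}{\bar w}+\frac{|\delta D|}{|z|}+|D'|+\frac{|\delta D-D'z|}{|z|^2},$$

omitting the terms with $A'$ or $D'$ if $\alpha\le1$.

Each term is the norm of an integral over $I_k$ whose integrand has size $C$. In $\mathsf d$ the integrands have order $\beta$. By (A.1), $\mathbb E_k\mathsf a^p\le Ch$ for $p\ge2$, and $\mathbb E_k\mathsf d^p\le Ch$ for $p\ge\beta$. Since $\mathsf d^p\mathsf a^2\le\mathsf d^{2p}+\mathsf a^4$,

$$\mathbb E_k\big[(\mathsf d^\beta+\mathsf d^2)(1+\mathsf a)^2\big]\le Ch.\tag{3.7}$$

If $\alpha\le1$, take $\Pi_k=0$. With $S=|D|+|\delta D|$, inequality (A.3) gives

$$|F_k(y+z)-F_k(y)|\le C\big(|D|^\beta|\delta Y|^\alpha+S^{\beta-1}|\delta D|\big)\le C\bar w^2|z|^\alpha\mathsf d^\beta(1+\mathsf a),$$

and (3.7) applies.

Let $\alpha>1$. The two partial derivatives of $\mathcal RW$ are

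$$P_1(Y,D)=\mathcal R(W_y)(Y,D),\qquad P_2(Y,D)=W_y(Y+D)-W_y(Y).$$

Lemma A.2, applied to $W_y$ with $s=\alpha-1$, gives $|P_1|\le C|D|^\beta$ and controls the increments of $P_1$. Both $P_2$ and its gradient in $Y$ are bounded by $C|D|^{\beta-1}$, and its gradient in $D$ is bounded. Integrating along the segment from $(Y,D)$ to $(Y+\delta Y,D+\delta D)$, we obtain

$$|F_k(y+z)-F_k(y)-P_1\delta Y-P_2\delta D|\le C\big(|D|^\beta|\delta Y|^\alpha+S^{\beta-1}|\delta D||\delta Y|+|\delta D|^2\big).$$

Replace $\delta Y$ by $(I+A')z$ and $\delta D$ by $D'z$ on the left. This adds at most $C|z|^2(|D|^\beta\mathsf a+|D|^{\beta-1}\mathsf d)$ to the error. The total is at most $C\bar w^3|z|^\alpha(\mathsf d^\beta+\mathsf d^2)(1+\mathsf a)^2$.

Take $\Pi_k(y)\cdot z=\mathbb E_k[P_1(I+A')z+P_2D'z]$ and use (3.7). The bound on $\Pi_k$ follows from the same moment estimates. □

The last lemma identifies the limit of the remainders. Its proof follows the usual treatment of power variations, as in [18]. Put $\hat x_k=\hat X^0_{t_k}$ and $\hat R_k(z)=\mathcal R\hat W^0_{k+1}(\hat x_{k+1},z)$.

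**Lemma 3.6.** *As $h\to0$,*

$$\sum_k\mathbb E\big[\theta_k\hat R_k(D_k(\hat x_k))\big]\longrightarrow\mathbb E\int_0^T\theta_t\Big(\tfrac12\operatorname{tr}\big(\Delta\sigma_t(v_t)^T\Psi_t\Delta\sigma_t(v_t)\big)+\int_EK_t\big(e,\Delta r_t(v_t,e)\big)\nu(de)\Big)dt .$$

**Proof.** Let $\tau\in(0,T]$ be a stopping time, and let $\bar\tau=t_{k(\tau)+1}$ be the first grid point not smaller than $\tau$. We claim that

$$\hat W^0_{k(\tau)+1}(\hat x_{k(\tau)+1}+z)\to V_\tau(x_\tau+z)\quad\text{in }L^1.\tag{3.8}$$

By (3.3) and the Lipschitz bound, the left side may be replaced by $V_{\bar\tau}(x_{\bar\tau}+z)$. At time $\bar\tau$, the solution started from $x_\tau+z$ at time $\tau$ differs from $x_{\bar\tau}+z$ by $O(h^{1/2})$ in $L^2$. So we may further replace it by $\mathbb E_{\bar\tau}g(x_T^{\tau,x_\tau+z})$. Right continuity of martingales proves (3.8).

By Lemma 3.2(i) and the Arzelà–Ascoli theorem, the convergence is locally uniform in $z$, in probability, together with the derivatives of order less than $\kappa$. Thus $\hat R_{k(\tau)}\to R_\tau$. If $\beta=2$, Lemma 3.2(ii) also gives $\hat R_{k(\tau)}''(0)\to\Psi_\tau$, and shows that $\Psi$ is bounded.

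Consider predictable triples $c$, with $c^1=0$ if $\beta<2$, under the norm

$$\|c\|^\beta=\mathbb E\int_0^T\Big(|c^0|^\beta+|c^1|^\beta+\int_E|c^2|^\beta d\nu\Big)dt .$$

Define

$$Q_h(c)=\sum_k\mathbb E\Big[\theta_k\hat R_k\Big(\int_{I_k}c\,dZ\Big)\Big],\qquad Q(c)=\mathbb E\int_0^T\theta\Big(\tfrac12\operatorname{tr}(c^{1T}\Psi c^1)+\int_EK(e,c^2)\,d\nu\Big)dt .$$

The proof of (A.1) gives $\sum_k\mathbb E|\int_{I_k}c\,dZ|^\beta\le C\|c\|^\beta$. The functions $\hat R_k$ and $K$ satisfy (2.3). By Hölder's inequality, $Q_h$ and $Q$ are therefore Lipschitz on bounded sets, uniformly in $h$.

The triple equal to $\Delta(t,\hat x_k)$ on $I_k$ converges in norm to $\Delta(t,x_{t-})$. By density, it suffices to prove $Q_h(c)\to Q(c)$ for bounded $c$ with $c^2$ supported in a set $E_0$ of finite $\nu$-measure.

For such $c$, let $N_k=N(I_k\times E_0)$. The integral $\int_{I_k}c\,dZ$ is the sum of the jumps $c^2_{\tau_i}(e_i)$, $\tau_i\in I_k$, and of a term $M_k=\int_{I_k}c^1dB+O(h)$. Since $\hat R_k$ is Lipschitz and vanishes at $0$,

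$$\Big|\hat R_k\Big(\int_{I_k}c\,dZ\Big)-\hat R_k(M_k)-\sum_{\tau_i\in I_k}\hat R_k\big(c^2_{\tau_i}(e_i)\big)\Big|\le C\big(|M_k|1_{\{N_k\ge1\}}+N_k1_{\{N_k\ge2\}}\big).$$

By Hölder's inequality, the expectation of the right side is $O(h^{5/4})$, which is negligible after summation. By dominated convergence and (2.4), the sum over the jumps converges to the $K$-term of $Q(c)$.

If $\beta<2$, then $\sum_k|\hat R_k(M_k)|=O(h^{\bar\kappa-1})\to0$. If $\beta=2$, then

$$\hat R_k(M_k)=\tfrac12M_k^T\hat R_k''(0)M_k+O(|M_k|^{\kappa\wedge3}),$$

and the remainders are negligible because $\kappa>2$. Replacing $\hat R_k''(0)$ by $\Psi_{t_k}$ changes the expected sum by at most

$$C\int_0^T\big\|\hat R''_{k(t)}(0)-\Psi_{t_{k(t)}}\big\|_{L^2}\,dt .$$

This tends to $0$, since $\Psi_{t-}=\Psi_t$ almost everywhere. The Itô isometry now gives the $\Psi$-term of $Q(c)$. □

**Proof of Theorem 3.1.** We let $h\to0$ with $u,v,\theta$ fixed. Since $X^\xi$ is the state of an admissible control, (3.3) gives

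$$-\varepsilon\le\mathsf E\mathbb E\,g(\hat X^\xi_T)-J(u)+o(1).\tag{3.9}$$

*Step 1. Replacement of the switches.* Put $y_k=\hat X^\xi_{t_k}$, $Y_k=y_k+A_k(y_k)$ and $D_k=D_k(y_k)$. Then $y_{k+1}=Y_k+\xi_kD_k$, while

$$\hat W^\theta_k(y_k)=\mathbb E_k\hat W^\theta_{k+1}(Y_k+\theta_kD_k).$$

Neither $Y_k$ nor $D_k$ depends on $\eta_k$. Telescoping and averaging over $\eta_k$ give

$$\mathsf E\mathbb E\,g(\hat X^\xi_T)-\mathbb Eg(\hat X^\theta_T)=\sum_k\mathsf E\mathbb E\big[\theta_kF_k(y_k)-\mathcal R\hat W^\theta_{k+1}(Y_k,\theta_kD_k)\big].\tag{3.10}$$

The terms that are linear in $D_k$ have cancelled.

*Step 2. Return to the unperturbed state.* By Lemma A.2 and (A.1), the last term in (3.10) has conditional mean at most $Ch\theta_k^{\bar\kappa}(1+|y_k|)^2$ in absolute value. Apply Lemma 3.5 with $y=\hat x_k$ and $z=y_k-\hat x_k$. The vector $\Pi_k(\hat x_k)$ does not depend on the auxiliary variables, so only the average $\mathsf Ez$ appears in the linear term.

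By (3.3), the Euler processes in the error bounds can be replaced by the exact ones at a cost $o(1)$. Hence the right side of (3.10) differs from $\sum_k\mathbb E[\theta_kF_k(\hat x_k)]$ by at most

$$C\Theta+Ch\sum_k\mathbb E\Big[\theta_kw_{t_k}^3\big(|\mathsf E\zeta_{t_k}|+\mathsf E|\zeta_{t_k}|^\alpha+\mathsf E|\zeta_{t_k}|^{\alpha+3}\big)\Big]+o(1),$$

where $\zeta=X^\xi-x$. Apply Young's inequality with exponents $\kappa/\beta$ and $\kappa/\alpha$. By Jensen's inequality and Lemma 3.4, each of

$$\mathbb E|\mathsf E\zeta_t|^{\kappa/\alpha},\qquad\mathbb E(\mathsf E|\zeta_t|^\alpha)^{\kappa/\alpha}\le\mathbb E(\mathsf E|\zeta_t|^\beta)^{\kappa/\beta},\qquad\mathbb E(\mathsf E|\zeta_t|^{\alpha+3})^{\kappa/\alpha}$$

is at most $C\Theta$. The error in this step is therefore at most $C\Theta+o(1)$.

*Step 3. Return to the unperturbed cost field.* Put $\hat w_k=1+|\hat x_k|$. By Lemma 3.2(iii),

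$$|F_k(\hat x_k)-\hat R_k(D_k(\hat x_k))|\le C\hat w_k^{q+\beta}\,\mathsf v_k\,\Lambda_{t_{k+1}}^{\alpha\wedge1},$$

where

$$\mathsf v_k=\Big(1+\frac{|A_k(\hat x_k)|+|D_k(\hat x_k)|}{\hat w_k}\Big)^q\Big(\frac{|D_k(\hat x_k)|}{\hat w_k}\Big)^\beta .$$

As in (3.7), $\mathbb E_k(\mathsf v_k+\mathsf v_k^2)\le Ch$. Let $m=(\alpha\wedge1)\kappa/\alpha$, so that $m\ge\bar\kappa>m_0$. Write $\mathsf v_k=(\mathsf v_k\wedge1)(\mathsf v_k\vee1)$ and use Young's inequality:

$$\theta_k\hat w_k^{q+\beta}\mathsf v_k\Lambda_{t_{k+1}}^{\alpha\wedge1}\le\big(\theta_k\hat w_k^{q+\beta}\big)^{\kappa/\beta}(\mathsf v_k+\mathsf v_k^2)+(\mathsf v_k\wedge1)\Lambda^m_{t_{k+1}} .$$

The first terms have total expectation at most $C\Theta+o(1)$.

For the second terms we use the stopping argument of the Carleson embedding theorem. Given $s>0$, stop at the first $k$ with $\Lambda^m_{t_{k+1}}>s$. The variable $\mathsf v_k\wedge1$ at that index is at most $1$, and the later ones have conditional total mean at most $CT$. Thus

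$$\mathbb E\sum_k(\mathsf v_k\wedge1)1_{\{\Lambda^m_{t_{k+1}}>s\}}\le C\,\mathbb P\big(\max_k\Lambda^m_{t_k}>s\big).$$

Integrate in $s$, and apply Doob's inequality to the martingale $\Lambda^{m_0}$ with exponent $m/m_0>1$. This gives

$$\mathbb E\sum_k(\mathsf v_k\wedge1)\Lambda^m_{t_{k+1}}\le C\,\mathbb E\Big(\int_0^T\theta^{\bar\kappa}dt\Big)^{m/\bar\kappa}\le C\,\mathbb E\int_0^T\theta^mdt\le C\Theta .$$

*Step 4. Conclusion.* From (3.9), (3.10) and Steps 2 and 3,

$$-\varepsilon\le\mathbb Eg(\hat X^\theta_T)-J(u)+\sum_k\mathbb E\big[\theta_k\hat R_k(D_k(\hat x_k))\big]+C\Theta+o(1).$$

Let $h\to0$. By (3.3) and Lemmas 3.3 and 3.6, we obtain (3.1).

Now fix the constants $C\ge1$ and $q$ in (3.1). By monotone convergence, (3.1) holds with $G_t$ in place of the difference of the $\mathcal H$-functions. Choose

$$\theta_t=\min\Big\{1,\Big(\frac{G_t}{2Cw_t^q}\Big)^{\beta/\alpha}\Big\}.$$

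Then $C\theta^{\kappa/\beta}w^q\le\theta G/2$, so $\mathbb E\int\theta G\,dt\le2\varepsilon$. Since $1+\beta/\alpha=p_*$, this proves (3.2). □

**Corollary 3.7.** *Under the assumptions of Theorem 3.1, every $\varepsilon$-optimal control satisfies*

$$(\mathbb P\otimes dt)\{G_t\ge s\,w_t^q\}\le C\varepsilon\,s^{-p_*}\qquad(0<s\le1),\tag{3.11}$$

$$\mathbb E\int_0^T\mathcal H^u(t,u_t)\,dt\ge\sup_{v\in\mathcal U}\mathbb E\int_0^T\mathcal H^u(t,v_t)\,dt-C\varepsilon^{1-\beta/\kappa}.\tag{3.12}$$

**Proof.** Inequality (3.11) follows from (3.2) and $w\ge1$. For $0<\varepsilon\le1$, take the constant $\theta=\varepsilon^{\beta/\kappa}$ in (3.1). For $\varepsilon>1$, take $\theta=1$ and use that $J$ is bounded on $\mathcal U$. The case $\varepsilon=0$ follows from (3.2). □

**Remark 3.8.** The principal cases are listed below. The first row includes the hypotheses of [7] when $\nu$ is finite and $\sigma$ is uncontrolled.

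| Controlled coefficients | Smoothness in $x$ | $p_*$ | Error in (3.12) |
|---|---|---|---|
| $b,r$, with $\nu(E)<\infty$ | Lipschitz first derivatives | $2$ | $\varepsilon^{1/2}$ |
| $b,r$, with $\rho\in L^\beta(\nu)$ | order $\kappa\in(\beta,2\beta]$ | $\kappa/(\kappa-\beta)$ | $\varepsilon^{1-\beta/\kappa}$ |
| $b,\sigma,r$ | Lipschitz second derivatives | $3$ | $\varepsilon^{1/3}$ |
| $b,\sigma,r$ | Lipschitz third derivatives | $2$ | $\varepsilon^{1/2}$ |

For $\varepsilon=0$ we get $G=0$, which is the maximum condition of [13].

## 4. Examples

We now show that the exponents are optimal. Throughout, $n=1$, $T=1$ and $x_0=0$.

Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$, $\chi(0)=1$ and $\chi''(0)<0$. Put $\delta_j=4^{-j}$ and

$$g(x)=\sum_{j\ge1}\delta_j^\kappa\,\chi\Big(\frac{x-3\delta_j}{\delta_j}\Big).\tag{4.1}$$

The summands are supported in the disjoint intervals $[2\delta_j,4\delta_j]$, and their norms $\|\cdot\|_\kappa$ are uniformly bounded. Hence $[g]_\kappa<\infty$.

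**Example 4.1.** Fix any $\beta\in[1,2]$ and $\kappa\in(\beta,2\beta]$. Let $\nu$ give mass $i^{-2}\delta_i^{-\beta}$ to the point $-\delta_i$, for each $i\ge1$. Take $U=[0,1]\times\{0,1\}$, $f=0$, the terminal cost (4.1), and

$$dx_t=u_t^1\,dt+u^2_t\int_{|e|\le1}e\,\tilde N(dt,de).$$

Assumptions (H1) and (H2) hold with $\ell=\rho=|e|\wedge1$. The zero control shows that $\inf J=0$.

The constant control $u=(3\delta_j,0)$ is $\varepsilon_j$-optimal with $\varepsilon_j=\delta_j^\kappa$. Its state is bounded, its first-order adjoint processes vanish, and

$$K_t(e,z)=g(3\delta_j+z)-g(3\delta_j).$$

We have $g\le g(3\delta_j)$ on $(-\infty,3\delta_j]$, and $g(2\delta_j)=0$. Comparison with $v=(3\delta_j,1)$ therefore gives, for all $t$,

$$G_t\ge\sum_ii^{-2}\delta_i^{-\beta}\big(g(3\delta_j)-g(3\delta_j-\delta_i)\big)\ge j^{-2}\varepsilon_j^{1/p_*}.$$

Since $j$ is proportional to $\log(1/\varepsilon_j)$, inequality (3.2) fails for this fixed problem if $p_*$ is replaced by any smaller exponent, whatever the value of $q$. Likewise, (3.12) fails for every exponent larger than $1-\beta/\kappa$.

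**Example 4.2.** Keep $U$, $f$ and the controls $u=(3\delta_j,0)$, but let $dx_t=u_t^1dt+u_t^2dB_t$. Then $\psi=\phi=0$, $\Psi=g''(3\delta_j)$ and $G_t=-\frac12g''(3\delta_j)$. With the cost (4.1) and $2<\kappa\le4$,

$$G_t=\tfrac12|\chi''(0)|\,\varepsilon_j^{1-2/\kappa}.$$

So the orders in (3.2) and (3.12) are attained exactly.

Now replace the heights $\delta_j^\kappa$ in (4.1) by $\delta_j^2/j$. Then $g$ is twice continuously differentiable with bounded derivatives, and the hypotheses of [7, Theorem 3.1] hold. However,

$$\varepsilon_j=16^{-j}/j,\qquad G_t=|\chi''(0)|/(2j),$$

and the defect is attained by a constant control. No bound $C\varepsilon^\delta$ with $\delta>0$ is possible. The hypotheses of that theorem must therefore be strengthened when $\sigma$ is controlled.

**Example 4.3.** Further smoothness does not bring $p_*$ below $2$. Take $dx_t=u_tdt$, $U=[-1,1]$, $f=0$ and $g(x)=1-\cos x$. For small $\delta>0$, the control $u\equiv\delta$ is $\delta^2/2$-optimal, while $G_t=(1+\delta)\sin\delta$.

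The first power of $\varepsilon$ in (3.2) and (3.11) is also optimal. Take $b=\sigma=r=g=0$, $U=\{0,1\}$ and $f(t,x,u)=u$. The control $u=1_{(0,\varepsilon]}$ is $\varepsilon$-optimal, and $G=1_{(0,\varepsilon]}$.

## Appendix

We use the notation of Section 3, and write $\langle Y\rangle_m=(\mathbb E_\tau Y^{*m})^{1/m}$, the supremum being taken over $[\tau,T]$.

**Lemma A.1.** *Suppose that $c$ has size $S$ and $p\ge2$, or that $c$ has order $\beta$ and size $S$ and $p\ge\beta$. Then, for $1\le m\le p$,*

$$\Big\langle\int_\tau^\cdot c\,dZ\Big\rangle_m^m\le C\,\mathbb E_\tau\Big(\int_\tau^TS_t^p\,dt\Big)^{m/p}.\tag{A.1}$$

*Let $m\ge1$ and $Y_t=Y_\tau+\int_\tau^tc\,dZ+I_t$, where $Y$ and $I$ are càdlàg and adapted, $Y^*\in L^m$, and $c_t$ has size $C_0\sup_{\tau\le s<t}|Y_s|$. Then*

$$\langle Y\rangle_m\le C\big(|Y_\tau|+\langle I\rangle_m\big).\tag{A.2}$$

**Proof.** For $m=p\ge2$, (A.1) follows from the Burkholder–Davis–Gundy inequality and Kunita's inequality [19, Theorem 2.11]. The latter bounds the $p$-th moment of the supremum of the jump integral by

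$$C\,\mathbb E\Big[\Big(\iint|c^2|^2d\nu\,dt\Big)^{p/2}+\iint|c^2|^pd\nu\,dt\Big].$$

For $\beta\le m=p<2$ there is no Brownian term. The Burkholder–Davis–Gundy inequality and the subadditivity of $s\mapsto s^{p/2}$ then give the bound $C\,\mathbb E\iint|c^2|^pd\nu\,dt$.

These estimates also hold for stopped integrals. The case $m<p$ therefore follows from Lenglart's inequality [20]. It states that if a nonnegative càdlàg adapted process is dominated in mean, at all bounded stopping times, by a continuous increasing adapted process $A$ starting at $0$, then the moment of order $s\in(0,1)$ of its supremum is at most $C_s\mathbb EA_T^s$. Multiplying by indicators of sets in $\mathcal F_\tau$ gives the conditional form.

For (A.2), apply (A.1) with $p=m\vee2$ on an interval of length $\delta$. The integral over that interval is bounded by $C\delta^{1/p}$ times the norm of $Y$ up to the end of the interval. For small $\delta$ this term is absorbed by the left side, and finitely many iterations finish the proof. □

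All the processes to which we apply (A.2) solve equations with Lipschitz coefficients and have moments of every order.

**Lemma A.2.** *Let $0<s\le1$ and $\|F_x\|_{\beta+s-1}\le1$. Then $|\mathcal RF(y,z)|\le C|z|^p$ for $1\le p\le\min(2,\beta+s)$, and*

$$|\mathcal RF(y,z)-\mathcal RF(y',z')|\le C\big(|z|^\beta|y-y'|^s+(|z|+|z'|)^{\beta-1}|z-z'|\big).\tag{A.3}$$

**Proof.** We have $\mathcal RF(y,z)=\int_0^1(F_x(y+tz)-F_x(y))z\,dt$ and $\partial_z\mathcal RF(y,z)=F_x(y+z)-F_x(y)$. These give the first bound and the estimate of the increment in $z$.

For the increment in $y$, let $a_1\le a_2$ be the two numbers $|z|$ and $|y-y'|$ in increasing order. Consider the second difference

$$F_x(y+z)-F_x(y)-F_x(y'+z)+F_x(y').$$

Its norm is at most $Ca_1^{\beta+s-1}$ if $\beta+s\le2$, and at most $Ca_1a_2^{\beta+s-2}$ otherwise. Since $\beta-1$ and $s$ lie in $[0,1]$, both bounds are at most $C|z|^{\beta-1}|y-y'|^s$. □

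Finally, we use the interpolation inequality for Hölder norms [21, Appendix A]. On a ball of radius one, for $0\le s_0<s_1$ and $0\le t\le1$,

$$\|F\|_{(1-t)s_0+ts_1}\le C\|F\|_{s_0}^{1-t}\|F\|_{s_1}^t.\tag{A.4}$$
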